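# Finite polygonal paths for monotone complementarity problems based on a finite barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The kernel function $(t-1)^2/2$ is finite at zero, so its neighborhood $\Psi\le\tau$ of the central path can reach the boundary. We ask how large $\tau$ must be for this neighborhood to contain a finite polygonal path to an exact solution. For strictly feasible monotone linear complementarity problems with $n$ pairs of variables, the critical value is $\tau_n=\frac12\lfloor n/2\rfloor$. Below it, some convex quadratic problem has no such path. Above it, a path always exists, and its number of segments is bounded independently of the data. For $\tau_n+\frac12\le\tau\le\frac{n-1}2$ and $k=n-2\tau$, the worst-case number of segments lies between $2^{k-3}$ and $O(2^kk\log 2k)$. For strictly feasible semidefinite problems of order $n\ge3$, the critical value is $n/2-1$. The upper bounds are existence results, and the critical values themselves are not decided.

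*Keywords:* Linear complementarity problem; Interior-point methods; Kernel function; Finite barrier; Straight line complexity

## 1. Introduction

Kernel functions have been a standard source of search directions and proximity measures for interior-point methods (IPMs) since the work of Peng et al. [12]. Bai et al. [5] showed for linear optimization (LO) that a kernel function may have a finite value at zero, and Cai et al. [6] carried this over to convex quadratic optimization (CQO). Wang et al. [14] analyzed a full-Newton step method for the limiting kernel $\psi(t)=(t-1)^2/2$, whose direction is a multiple of that of Darvay [7]. In these papers the parameters are chosen so that the iterates stay away from the boundary.

An IPM that takes straight steps inside a neighborhood of the central path traces a polygonal path. The least number of segments of such a path is therefore a lower bound on its number of iterations. For LO, Allamigeon et al. [1,3] proved that this number can be exponential. It was shown in [2] that $O(2^nn^{1.5}\log n)$ iterations in a narrow neighborhood always reach an exact solution.

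CQO and the monotone linear complementarity problem (LCP) behave differently, because strict complementarity may fail. Monteiro and Wright [11] showed that the usual Newton-based methods then converge at most linearly. The known remedies include estimating the degenerate indices [10], moving along curves [13] and rounding [8].

In this paper, we ask whether the finiteness of the barrier is itself a remedy. With the kernel of [14], a vanishing product $x_is_i$ adds only $1/2$ to the proximity function $\Psi$. How large must the threshold $\tau$ be before finitely many straight steps within $\Psi\le\tau$ can solve every problem, and how many steps are then needed? Put $k=n-2\tau$ and assume strict feasibility. We prove the following.

- If $k>\lceil n/2\rceil$, there is a CQO problem on which no finite path exists (Theorem 4.5).
- If $k<\lceil n/2\rceil$, every monotone LCP has a path with a number of segments bounded independently of the data. For $1\le k\le\lceil n/2\rceil-1$ the bound is $O(2^kk\log2k)$, whatever the value of $n$ (Theorem 4.4).
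- If $k\le\lceil n/2\rceil$, some CQO problem needs $2^{k-3}$ segments (Theorem 4.6). Thus the base $2$ is exact, both for CQO and for monotone LCPs.
- For semidefinite optimization (SDO) of order $n\ge3$, the transition occurs at $k=2$ (Theorem 4.7).

To our knowledge, these are the first data-independent bounds of this kind for problems without strict complementarity. The bound of [2] does not extend to such problems in its own neighborhoods, as Theorem 4.5 shows. The lower bounds of [1,3] do not apply to our neighborhoods, because they require every variable to stay near the central path.

Several ideas are borrowed. The coordinate maxima of Section 3 form the max central path of [2], and our stable indices are a coordinatewise form of the polarization used there. The recursion in Theorem 4.6 is a variant of the one in [1]. Theorem 4.5 rests on the familiar presence of both orders $\mu$ and $\sqrt\mu$ on a degenerate central path [11].

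Section 2 fixes the setting and Section 3 develops the properties of the neighborhood. The bounds are proved in Section 4, and Section 5 contains some remarks.

We write $e$ for the all-one vector and $e_K$ for the indicator vector of an index set $K$. Products and square roots of vectors are componentwise. For $w\ge0$ we put $\|w\|_{1/2}=(\sum_i\sqrt{w_i})^2$. This function is nondecreasing, positively homogeneous and concave, and hence superadditive.

## 2. Preliminaries

Let $\mathcal A$ be an $n$-dimensional affine space of pairs $z=(x,s)\in\mathbb R^n\times\mathbb R^n$ such that

$$(x-x')^T(s-s')\ge0\quad\text{for all }z,z'\in\mathcal A.\tag{1}$$

Put $\mathcal F=\{z\in\mathcal A:z\ge0\}$, and call $g(z)=x^Ts$ the *gap* of $z$. The monotone LCP asks for a *solution*, that is, a point of $\mathcal F$ with gap zero. This form covers $s=Mx+q$ with $M$ positive semidefinite. It also covers the CQO problem

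$$\min\ c^Tx+\tfrac12x^TQx,\quad \text{s.t. } Ax=b,\ x\ge0,$$

for which $\mathcal A=\{(x,s):Ax=b,\ s-c-Qx\in\operatorname{range}A^T\}$. LO is the case $Q=0$.

We assume throughout the interior point condition (IPC): $\mathcal F$ contains a positive point. It is known that for every $w>0$ there is then a point $z\in\mathcal F$ with $xs=w$. See [9], and [4] for the equivalence of the formulations. The point with $xs=\mu e$ is the $\mu$-center.

For $z,z'\in\mathcal F$ and $0\le\lambda\le1$ we use the notation

$$z_\lambda=\lambda z+(1-\lambda)z',\qquad \omega=xs'+x's,\qquad \Omega=e^T\omega .$$

Then $\omega\ge0$ and

$$x_\lambda s_\lambda=\lambda^2xs+\lambda(1-\lambda)\omega+(1-\lambda)^2x's',\tag{2}$$

while (1) reads

$$\Omega\le g(z)+g(z').\tag{3}$$

Hence $g$ is convex on $\mathcal F$. Taking $z'>0$ in (3) shows that the level sets of $g$ in $\mathcal F$ are compact. By passing to a limit, we find that *every* $w\ge0$ equals $xs$ for some $z\in\mathcal F$.

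Following [14], define

$$v=\sqrt{xs/\mu},\qquad \Psi(v)=\sum_{i=1}^n\psi(v_i),\qquad \psi(t)=(t-1)^2/2 .$$

Fix $0<\tau<n/2$ and put $k=n-2\tau$. The neighborhood $\mathcal N$ consists of the solutions and of all $z\in\mathcal F$ with $\Psi(v)\le\tau$ for some $\mu>0$.

A *path* is a polygonal line with finitely many segments that lies in $\mathcal N$ and ends at a solution. Its directions and step lengths are arbitrary, and it may run in the boundary of the orthant.

## 3. Properties of the neighborhood

Let $\Phi(z)=\sum_i\sqrt{x_is_i}$. As a sum of geometric means, $\Phi$ is concave.

**Lemma 3.1.** *One has $\mathcal N=\{z\in\mathcal F:\Phi(z)^2\ge k\,g(z)\}$. Moreover, there is $\eta=\eta(n,k)>0$ such that every $z\in\mathcal N$ satisfies*

$$x_is_i\ge\eta\,g(z)\quad\text{for at least }\lceil k\rceil\text{ indices }i.\tag{4}$$

**Proof.** Both claims are clear at points with gap zero. If $g=g(z)>0$, the minimum of $2\Psi(v)=g/\mu-2\Phi(z)/\sqrt\mu+n$ over $\mu>0$ is $n-\Phi(z)^2/g$. This gives the first claim.

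Put $r=\lceil k\rceil-1$ and $\eta=(\sqrt k-\sqrt r)^2/n^2$. The $r$ largest products contribute at most $\sqrt{rg}$ to $\Phi(z)$. If all other products were less than $\eta g$, we would have $\Phi(z)<\sqrt{rg}+n\sqrt{\eta g}=\sqrt{kg}$. □

We call an interval $[\alpha,\beta]\subset[0,\infty)$ *passable* if some segment contained in $\mathcal N$ has end points with gaps $\alpha$ and $\beta$. By continuity, subintervals of a passable interval are passable.

**Lemma 3.2.**

(i) *If $z,z'\in\mathcal N$ and $\|\omega\|_{1/2}\ge k\Omega$, then the segment $[z,z']$ lies in $\mathcal N$.*

(ii) *The interval $[k\beta/n,\beta]$ is passable for every $\beta>0$.*

(iii) *Let $z^0\in\mathcal N$ and $g(z^0)=g_0>g_1>\dots>g_N=0$. If every $[g_{j+1},g_j]$ is passable, then there is a path from $z^0$ with at most $2N$ segments.*

**Proof.** (i) Apply the superadditivity of $\|\cdot\|_{1/2}$ to (2).

(ii) The center with gap $\alpha$ has $\Phi=\sqrt{n\alpha}$. On the segment between the centers with gaps $k\beta/n$ and $\beta$, concavity gives $\Phi\ge\sqrt{k\beta}$ and convexity gives $g\le\beta$.

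(iii) The same two inequalities hold on the segment between any two points of $\mathcal N$ with gap $\beta$. So one extra segment leads from $z^0$ to the first of the $N$ given segments, and one leads from each of them to the next. □

For $\alpha>0$, let $\bar x_i(\alpha)$ and $\bar s_i(\alpha)$ be the maxima of $x_i$ and $s_i$ over $\{z\in\mathcal F:g(z)\le\alpha\}$. Both are nondecreasing in $\alpha$.

**Lemma 3.3.** *For $0<\alpha\le\beta$ one has*

$$\alpha\le\bar x_i(\alpha)\bar s_i(\alpha)\le2\alpha,\qquad \frac{\bar x_i(\beta)}{\bar x_i(\alpha)}\le\frac{2\beta}\alpha,\qquad \frac{\bar s_i(\beta)}{\bar s_i(\alpha)}\le\frac{2\beta}\alpha .$$

**Proof.** A point with $xs=\alpha e_{\{i\}}$ gives the first inequality. The second follows from (3), applied to the two maximizers. Then $\bar x_i(\beta)\le2\beta/\bar s_i(\beta)\le2\beta/\bar s_i(\alpha)\le2\beta\bar x_i(\alpha)/\alpha$, and likewise for $\bar s_i$. □

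## 4. Analysis and complexity bounds

### 4.1. The upper bound

In this subsection $k<\lceil n/2\rceil$. Fix an integer $m$ with $k<m\le\lceil n/2\rceil$, and put

$$\theta=1-\frac km,\qquad R=\frac9{\theta^2},\qquad \Gamma=\frac{60m}{\theta^2},\qquad L=\Big\lceil\frac1\theta\log(2m\Gamma)\Big\rceil .$$

An index $i$ is *stable* on $[\alpha,\beta]$, where $\alpha>0$, if

$$\bar x_i(\beta)\le\Gamma\bar x_i(\alpha)\quad\text{or}\quad\bar s_i(\beta)\le\Gamma\bar s_i(\alpha).$$

It is then stable on every subinterval. Note that interchanging $x_i$ and $s_i$ preserves (1), $g$ and $\Phi$.

There are two ways to take long steps. One can put the whole gap on $m$ stable indices, or on $m$ indices whose products decrease quadratically along the step. The next two lemmas treat these two ways.

**Lemma 4.1.** *Let $\alpha_0>\alpha_1>\dots>\alpha_L>0$, and suppose that no $[\alpha_{j+1},\alpha_j]$ is passable. Then fewer than $m$ indices are stable on $[\alpha_L,\alpha_0]$.*

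**Proof.** Suppose that $K$ is a set of $m$ stable indices. After interchanges we may assume $\bar x_i(\alpha_0)\le\Gamma\bar x_i(\alpha_L)$ for $i\in K$. Choose $z^j\in\mathcal F$ with $x^js^j=(\alpha_j/m)e_K$. Then $\Phi(z^j)^2=m\alpha_j$, so $z^j\in\mathcal N$. Let $G_j$ be the geometric mean of the numbers $x^j_i$, $i\in K$.

Consider $z=z^j$ and $z'=z^{j+1}$. Write $\beta=\alpha_j$, $\alpha=\alpha_{j+1}$, $\rho_i=x'_i/x_i$ and $\nu=(\beta-\alpha)/(\beta+\alpha)\in(0,1)$. The weighted arithmetic–geometric mean inequality gives

$$\omega_i=\frac{\beta\rho_i+\alpha/\rho_i}m\ge\frac{\alpha+\beta}m\,\rho_i^{\nu},\qquad i\in K .$$

The unweighted inequality and (3) then give

$$\|\omega\|_{1/2}\ge m^2\Big(\prod_{i\in K}\omega_i\Big)^{1/m}\ge m\,\Omega\,(G_{j+1}/G_j)^\nu .$$

If $G_{j+1}/G_j\ge k/m$, the right-hand side is at least $k\Omega$, and $[\alpha,\beta]$ is passable by Lemma 3.2(i). Hence $G_{j+1}<(1-\theta)G_j$ for all $j$. By the choice of $L$, this gives $G_L<G_0/(2m\Gamma)$.

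On the other hand, for $i\in K$ Lemma 3.3 yields

$$x_i^L\ge\frac{\alpha_L}{m\,\bar s_i(\alpha_L)}\ge\frac{\bar x_i(\alpha_L)}{2m}\ge\frac{\bar x_i(\alpha_0)}{2m\Gamma}\ge\frac{x_i^0}{2m\Gamma}.$$

This is a contradiction. □

**Lemma 4.2.** *Let $z,z'\in\mathcal F$, where $xs=(\beta/m)e_K$ with $|K|=m$, and $g(z')=\alpha>0$. Let $9\alpha\le\gamma\le\beta/R$. If neither $[R\gamma,\beta]$ nor $[3\alpha,\gamma/2]$ is passable, then some index $i$ with $\omega_i>0$ is stable on $[\alpha,\gamma]$.*

**Proof.** By (2),

$$\lambda(1-\lambda)\Omega\le g(z_\lambda)\le\lambda^2\beta+\lambda\Omega+\alpha .\tag{5}$$

Suppose first that $\Omega^2\le\beta\gamma$. Then $g(z_\lambda)\le(\lambda\sqrt\beta+\sqrt\gamma)^2$. Put $\lambda_0=(2/\theta)\sqrt{\gamma/\beta}\le2/3$. For $\lambda_0\le\lambda\le1$ we obtain

$$k\,g(z_\lambda)\le m(1-\theta)(1+\theta/2)^2\lambda^2\beta\le m\lambda^2\beta\le\Phi(z_\lambda)^2 .$$

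Also $g(z_{\lambda_0})\le(2/\theta+1)^2\gamma\le R\gamma$. Thus $[R\gamma,\beta]$ is passable, contrary to the assumption.

Therefore $\Omega^2>\beta\gamma$. For $\alpha/\Omega\le\lambda\le\gamma/\Omega$ we have $\lambda<\sqrt{\gamma/\beta}\le1/3$, $\lambda\beta\le\Omega$ and $\alpha\le\lambda\Omega$. So (5) gives

$$\tfrac23\lambda\Omega\le g(z_\lambda)\le3\lambda\Omega .\tag{6}$$

Suppose that $\omega_i\le\Omega/(5k)$ for all $i$. Then $\sum_i\sqrt{\omega_i}\ge\sqrt{5k\Omega}$. For $\lambda$ in the above range it follows that

$$\Phi(z_\lambda)^2\ge\lambda(1-\lambda)\|\omega\|_{1/2}\ge\tfrac{10}3k\lambda\Omega\ge k\,g(z_\lambda).$$

By (6), $[3\alpha,\gamma/2]$ is passable, again contrary to the assumption.

Hence $\omega_i>\Omega/(5k)$ for some $i$. After an interchange we may assume $x'_is_i>\Omega/(10k)$. For $\lambda=\gamma/\Omega$, the point $z_\lambda$ has gap at most $3\gamma$ and satisfies $(s_\lambda)_i\ge\lambda s_i$. Thus $\bar x_i(\alpha)\bar s_i(3\gamma)\ge\gamma/(10k)$, and Lemma 3.3 gives

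$$\bar x_i(\gamma)\le\bar x_i(3\gamma)\le\frac{6\gamma}{\bar s_i(3\gamma)}\le60k\,\bar x_i(\alpha)\le\Gamma\bar x_i(\alpha).\qquad\square$$

Call an interval $[\alpha,\beta]$ with $\alpha>0$ *hard* if it is not passable and fewer than $m$ indices are stable on it. We count hard intervals by repeated halving, as in the classical bound for covering a complete graph by bipartite graphs. This is where the condition $m\le\lceil n/2\rceil$ is used.

**Lemma 4.3.** *If $\beta_0>\beta_1>\dots>\beta_N>0$ and every $I_j=[\beta_{j+1},\beta_j]$ is hard, then $N<6\cdot2^m$.*

**Proof.** Suppose that $N\ge6\cdot2^m$. At least $n-m+1\ge m$ indices are not stable on $I_j$. Let $K_j$ consist of $m$ of them, and choose $z^j\in\mathcal F$ with $x^js^j=(\beta_j/m)e_{K_j}$. Since some index is not stable, Lemma 3.3 gives

$$\beta_j/\beta_{j+1}>\Gamma/2\ge R\ge9 .\tag{7}$$

Let $T_0$ be the set of multiples of $3$ in $\{0,\dots,N-1\}$, so that $|T_0|\ge2^{m+1}$. We construct sets $T_0\supset T_1\supset\dots\supset T_m$ and distinct indices $i_1,\dots,i_m$ such that, for $l\ge1$:

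(a) $|T_l|\ge2^{m+1-l}-1$;

(b) $i_l$ is stable on $I_j$ for all $j\in T_l$;

(c) either $x^j_{i_l}=0$ for all $j\in T_l$, or $s^j_{i_l}=0$ for all $j\in T_l$.

Let $T_l$ be given, with $l<m$. It has at least three elements, so its least element $p$ and its greatest element $q$ satisfy $q\ge p+6$. Take $z=z^p$, $z'=z^q$ and $\gamma=\beta_{p+2}$. By (7) we have $9\beta_q\le\gamma\le\beta_p/R$ and

$$[R\gamma,\beta_p]\supset I_p,\qquad[3\beta_q,\gamma/2]\supset I_{p+3}.$$

So neither interval is passable. Lemma 4.2 provides an index $i$ that is stable on $[\beta_q,\beta_{p+2}]$ and satisfies $x_i^ps_i^q+x_i^qs_i^p>0$. By (c), it differs from $i_1,\dots,i_l$. Put $i_{l+1}=i$.

Let $j\in T_l\setminus\{p,q\}$. Then $I_j\subset[\beta_q,\beta_{p+2}]$, so $i$ is stable on $I_j$. Hence $i\notin K_j$ and $x^j_is^j_i=0$. There are at least $2^{m+1-l}-3$ such $j$, so the same factor vanishes for at least $2^{m-l}-1$ of them. These form $T_{l+1}$.

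Finally, $T_m$ is nonempty by (a). For $j\in T_m$, all of $i_1,\dots,i_m$ are stable on the hard interval $I_j$, which is impossible. □

**Theorem 4.4.** *Consider a monotone LCP satisfying the IPC, and let $m$ be an integer with $k<m\le\lceil n/2\rceil$. From every $z^0\in\mathcal N$ there is a path with at most*

$$24\cdot2^m\Big\lceil\frac{m}{m-k}\log\frac{120\,m^4}{(m-k)^2}\Big\rceil$$

*segments. In particular, $O(2^kk\log2k)$ segments suffice if $1\le k\le\lceil n/2\rceil-1$, with an absolute implied constant.*

**Proof.** Put $g_0=g(z^0)$. As long as $g_j>0$, let $g_{j+1}$ be the least $\alpha$ for which $[\alpha,g_j]$ is passable. It exists because $\{z\in\mathcal N:g(z)\le g_j\}$ is compact, and $g_{j+1}<g_j$ by Lemma 3.2(ii). By minimality, no interval $[g_{j+2},g_j]$ is passable.

Let $N=6\cdot2^m$, and suppose that the sequence is still positive at the index $2LN$. Put $\beta_j=g_{2Lj}$. Each $[\beta_{j+1},\beta_j]$ with $j<N$ is a union of $L$ consecutive intervals that are not passable. It is therefore hard, by Lemma 4.1. This contradicts Lemma 4.3.

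So the sequence reaches zero in at most $12L\cdot2^m$ steps. Lemma 3.2(iii) gives a path with at most $24L\cdot2^m$ segments, which is the stated bound. For the last claim take $m=\lceil k\rceil+1$. □

### 4.2. Lower bounds

The only property of $\mathcal N$ used in this subsection is (4).

**Theorem 4.5.** *Let $k>\lceil n/2\rceil$. There is a CQO problem with $n$ variables, satisfying the IPC, on which every passable interval $[\alpha,\beta]$ has $\alpha\ge\eta^4\beta/16$. Hence no path starts at a point with positive gap.*

**Proof.** Put $h=\lfloor n/2\rfloor$ and $y=(x_{h+1},\dots,x_n)$. Minimize $x_1+\dots+x_h+\frac12\|y\|^2$ over $x\ge0$. Then $s_i=1$ for $i\le h$ and $s_i=x_i$ for $i>h$, and the IPC holds. Each of the two groups has fewer than $\lceil k\rceil$ indices. So (4) shows that, on $\mathcal N$,

$$x_1+\dots+x_h\ge\eta g,\qquad\|y\|^2\ge\eta g .$$

Let $[z,z']\subset\mathcal N$ with $g(z)=\beta>0$ and $g(z')=\alpha\le\beta$. For every $\lambda\in(0,1]$ with $\lambda\ge\sqrt{\alpha/\beta}$, we have $\|y_\lambda\|\le\lambda\sqrt\beta+\sqrt\alpha\le2\lambda\sqrt\beta$ and $g(z_\lambda)\ge\lambda\eta\beta$. Therefore

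$$4\lambda^2\beta\ge\|y_\lambda\|^2\ge\eta\,g(z_\lambda)\ge\eta^2\lambda\beta .$$

Every such $\lambda$ is thus at least $\eta^2/4$, and so $\sqrt{\alpha/\beta}\ge\eta^2/4$. □

The same proof applies to the classical narrow and wide neighborhoods, in which all $n$ products are at least a fixed fraction of the gap.

**Theorem 4.6.** *Let $k\le\lceil n/2\rceil$. There is a CQO problem with $n$ variables, satisfying the IPC, and a $\mu$-center from which every path has at least $2^{k-3}$ segments.*

**Proof.** We may assume $k>3$. Put $r=\lceil k\rceil-1$, so that $n\ge2r+1$. Let $t$ be large. The constants in $O(\cdot)$ below do not depend on $t$.

*The problem.* For $u=(u_0,\dots,u_r)$ and $0\le j<r$ define the affine functions

$$w_0=t^{2^{r-1}},\qquad w_{j+1}=t^{-2^{r-j-2}}(u_j+w_j),$$

$$x_{2j+1}=u_j-u_{j+1},\qquad x_{2j+2}=w_j-u_{j+1},\qquad x_i=u_r\quad(2r<i\le n).$$

Write the image of $u\mapsto x$ as $\{x:Ax=b\}$. On this set $u_0=x_1+x_3+\dots+x_{2r-1}+x_n=:d^Tx$. We minimize $u_0^2/2$ subject to $x\ge0$. The condition on $s$ is then $s-u_0d\in\operatorname{range}A^T$.

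Feasibility implies $0\le u_r\le\dots\le u_0$. So $u=0$ gives the unique minimizer $x^*$ of $d^Tx$. An LO problem with a nonempty bounded optimal set has a strictly feasible dual, so some $s>0$ satisfies $s-d\in\operatorname{range}A^T$. Together with the point $u_0=1$, $u_{j+1}=\frac12\min(u_j,w_j)$, this proves the IPC.

*The coordinate maxima.* On $\mathcal F$ we have $g\ge s^T(x-x^*)=u_0^2$, with equality for $s=u_0d$. Put $g_q=t^{2q}$ for $q=0,\dots,2^r$. Then $\bar x_i(g_q)$ is the maximum of $x_i$ subject to $x\ge0$ and $u_0\le t^q$.

By induction, the choice $u_0=t^q$, $u_{j+1}=\min(u_j,w_j)$ maximizes all $u_j$ and $w_j$ at once. It remains feasible when $u_{j+1},\dots,u_r$ are replaced by zero. Hence $\bar x_{2j+1}(g_q)$, $\bar x_{2j+2}(g_q)$ and $\bar x_i(g_q)$ for $i>2r$ are the values of $u_j$, $w_j$ and $u_r$ for this choice. It follows that

$$t^{f_i(q)}\le\bar x_i(g_q)\le2^rt^{f_i(q)},\tag{8}$$

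where $f_{2j+1}=U_j$, $f_{2j+2}=W_j$, $f_i=U_r$ for $i>2r$, and

$$U_0=q,\quad W_0=2^{r-1},\quad U_{j+1}=\min(U_j,W_j),\quad W_{j+1}=\max(U_j,W_j)-2^{r-j-2}.$$

The numbers $E_j=U_j-W_j+2^{r-j-1}$ satisfy

$$E_0=q,\qquad E_{j+1}=2^{r-j-1}-|E_j-2^{r-j-1}|.$$

So $E_j$ is an integer in $[0,2^{r-j}]$ that changes by $\pm1$ when $q$ increases by one. In particular, $E_r$ alternates between $0$ and $1$. Moreover, $U_j+W_j-q$ does not depend on $q$. Thus at each step one of $U_j,W_j$ increases by one and the other is unchanged, and $U_r$ increases at every second step.

Consequently, the differences $\Delta_i(q)=f_i(q+2)-f_i(q)$ lie in $\{0,1,2\}$. They satisfy $\Delta_{2j+1}+\Delta_{2j+2}=2$, and $\Delta_i=1$ for $i>2r$. Therefore

$$\Delta_i(q)=0\text{ for at most }r\text{ indices, and }\Delta_i(q)=2\text{ for at most }r\text{ indices.}\tag{9}$$

Also, if $z^1,z^2\in\mathcal F$ have gaps at most $3g_p$ and $3g_{p'}$, then Lemma 3.3 and (8) give

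$$x_i^1s_i^2=O\big(g_{p'}\,t^{f_i(p)-f_i(p')}\big).\tag{10}$$

*No interval $[g_q,g_{q+4}]$ is passable.* Suppose that $[z,z']\subset\mathcal N$ with $g(z)=g_{q+4}$ and $g(z')=g_q$.

Assume first that $\Omega\le g_{q+3}$. For $\lambda=t^{-2}$, (2) gives $g(z_\lambda)\le3g_{q+2}$. By (4) for $z$, at least $r+1$ indices satisfy

$$x_i(s_\lambda)_i\ge\lambda x_is_i\ge\eta t^2g_{q+2}.$$

For large $t$, (10) forces $\Delta_i(q+2)=2$ for all of them, contrary to (9).

Now assume that $\Omega>g_{q+3}$. For $\lambda=g_{q+1}/\Omega<t^{-4}$, (2) gives

$$g(z_\lambda)\ge g_{q+1}/2,\qquad(x_\lambda s_\lambda)_i\le\lambda\omega_i+2g_q .$$

By (4) for $z_\lambda$, at least $r+1$ indices satisfy $\omega_i\ge\eta\Omega/3$ when $t$ is large. Next take $\lambda=g_{q+2}/\Omega<t^{-2}$. Then $g(z_\lambda)\le3g_{q+2}$, and these indices satisfy

$$x_i'(s_\lambda)_i+(x_\lambda)_is_i'\ge\lambda\omega_i\ge\eta g_{q+2}/3 .$$

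By (10), the first term is $O(g_{q+2}t^{-\Delta_i(q)})$ and the second is $O(g_{q+2}t^{-2})$. For large $t$ this forces $\Delta_i(q)=0$ for all of them, again contrary to (9).

*Conclusion.* A path from the center with gap $g_{2^r}$ must have a vertex with gap in each open interval $(g_{4l},g_{4l+4})$, $0\le l<2^{r-2}$. Otherwise one of its segments would make the closure of that interval passable. So the path has at least $2^{r-2}\ge2^{k-3}$ segments. □

### 4.3. Semidefinite optimization

Now let $\mathcal F$ be the set of primal–dual feasible pairs $(X,S)$ of an SDO problem of order $n$. Thus $X\in X^0+\mathcal L$ and $S\in S^0+\mathcal L^\perp$ are positive semidefinite, where $\mathcal L$ is a subspace of the symmetric matrices. We assume the IPC, $X^0,S^0\succ0$. Then the $\mu$-centers and a pair $(X^*,S^*)$ with gap zero exist, and the gap $g=\operatorname{tr}XS$ has compact level sets.

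Define $\Psi$, $\Phi$ and $\mathcal N$ as before, with the eigenvalues of $XS$ in place of the products $x_is_i$. Then $\Phi(X,S)=\operatorname{tr}(X^{1/2}SX^{1/2})^{1/2}$ is the fidelity. It is jointly concave and superadditive on pairs of positive semidefinite matrices [15, Section 3.2]. Hence Lemma 3.1 and Lemma 3.2(ii),(iii) hold with the same proofs.

**Theorem 4.7.** *Let $n\ge3$. If $k<2$, then for every SDO problem satisfying the IPC there is a path from every point of $\mathcal N$ with at most $4+2\lceil\log_{3/2}(3/(2-k))\rceil$ segments. If $k>2$, there is such a problem on which no path starts at a point with positive gap.*

**Proof.** Let $k<2$, and let $g_0>0$ be the initial gap. Put $P(X)=\operatorname{tr}XS^*$ and $D(S)=\operatorname{tr}X^*S$, so that $g=P+D$ on $\mathcal F$. Let $G=\min(\sup P,\sup D)$, with the suprema taken over $\mathcal F$. A finite supremum is attained, by compactness.

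For any finite $\gamma\in[0,G]$, choose a feasible pair with $P(X)=D(S)=\gamma$. The point $\lambda(X,S)+(1-\lambda)(X^*,S^*)$ has gap $2\lambda\gamma$. By superadditivity and the inequality $\Phi^2\ge g$, it satisfies

$$\Phi\ge\sqrt{\lambda(1-\lambda)}\,\big(\Phi(X,S^*)+\Phi(X^*,S)\big)\ge2\sqrt{\lambda(1-\lambda)\gamma}.$$

So it lies in $\mathcal N$ for $\lambda\le1-k/2$, and $[0,(2-k)\gamma]$ is passable. This settles the case $G=\infty$.

Let $G<\infty$, and assume by symmetry that $G=\sup P$. If $g_0>3G$, let $(X,S)$ be the center with gap $g_0$. For $2G/g_0\le\lambda\le1$, the pair $(X,\lambda S+(1-\lambda)S^*)$ satisfies

$$\Phi^2\ge n\lambda g_0\ge3\lambda g_0,\qquad g\le\lambda g_0+G\le\tfrac32\lambda g_0 .$$

Hence $[3G,g_0]$ is passable. Since $n/k>3/2$, Lemma 3.2(ii) covers $[(2-k)G,3G]$ by $\lceil\log_{3/2}(3/(2-k))\rceil$ passable intervals. The first claim now follows from Lemma 3.2(iii).

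For $k>2$, minimize $u$ subject to

$$X=\begin{pmatrix}1&y\\y&u\end{pmatrix}\oplus yI_{n-2}\succeq0 .$$

The dual constraints are $S\succeq0$, $S_{22}=1$ and $2S_{12}+\sum_{i>2}S_{ii}=0$. Both problems are strictly feasible, and $g=u+S_{11}$. The only pair with gap zero is

$$X^*=\operatorname{diag}(1,0,\dots,0),\qquad S^*=\operatorname{diag}(0,1,0,\dots,0).$$

On a segment from this pair to a feasible $(X,S)$ with positive gap,

$$X_\lambda S_\lambda/g(X_\lambda,S_\lambda)\to(X^*S+XS^*)/g(X,S)\qquad(\lambda\to0).$$

The limit has rank at most two. If the segment were in $\mathcal N$, then by (4) the matrices on the left would have three eigenvalues at least $\eta$. This contradicts the continuity of eigenvalues. □

### 4.4. Other finite barriers

**Corollary 4.8.** *Let $\psi\in C^2[0,\infty)$ satisfy $\psi(1)=\psi'(1)=0$, with $\psi''$ positive and nonincreasing. Let $0<\tau<n\psi(0)$, define the neighborhood by this kernel, and put $k=n-\tau/\psi(0)$. Then Theorems 4.4–4.7 hold for paths starting at a $\mu$-center, with $\eta$ depending also on $\psi$.*

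**Proof.** The quotient

$$\frac{\psi(t)}{(t-1)^2}=\int_0^1(1-\xi)\,\psi''(1+\xi(t-1))\,d\xi$$

is nonincreasing in $t$, so $\psi(t)\le\psi(0)(t-1)^2$. The new neighborhood therefore contains $\{z\in\mathcal F:\Phi^2\ge kg\}$, and the upper bounds follow.

For the lower bounds it suffices to verify (4). Let $\Psi(v)\le\tau$. Since $\psi\ge0$ and $\psi(t)\to\infty$ as $t\to\infty$, all $v_i$ are at most a constant $C_1$. Among the $n-\lceil k\rceil+1$ smallest $v_i$, one satisfies

$$\psi(v_i)\le\frac{n-k}{n-\lceil k\rceil+1}\,\psi(0)<\psi(0).$$

This $v_i$ is at least a constant $C_2>0$. Hence at least $\lceil k\rceil$ components of $v$ are at least $C_2$, and (4) holds with $\eta=C_2^2/(nC_1^2)$. □

The corollary covers the kernel $\psi(t)=(t^2-1)/2+(\exp(\sigma(1-t))-1)/\sigma$ of [5], for every $\sigma>0$.

## 5. Conclusions and remarks

Under the IPC, the neighborhood of the kernel $(t-1)^2/2$ contains a finite path for every monotone LCP when $\tau>\frac12\lfloor n/2\rfloor$, and fails to do so for some CQO problem when $\tau$ is smaller than this value. For $1\le k\le\lceil n/2\rceil-1$, the worst-case number of segments is $2^k$ up to a factor $O(k\log2k)$.

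The paths must be allowed to use the boundary. Take $s_1=1$ and $s_i=x_i$ for $i>1$. On a segment from a point with $x_1>0$ to the solution, $\Phi^2/g$ tends to $1$. So for $k>1$ the last segment must lie in the face $x_1=0$, which every infinite barrier excludes.

Our upper bounds show that the paths exist, but they give no efficient rule for computing the steps. We have not decided the borderline values, $k=\lceil n/2\rceil$ for LCPs and $k=2$ for SDO. We also do not know whether the factor $k\log2k$ can be removed, or whether Theorem 4.4 extends to $P_*(\kappa)$-LCPs.
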